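# Boundary and Design Effects on the Growth of the Eigenfunctions of Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

We study the normalized eigenfunctions $\psi_n$ that diagonalize the problem

$$\min_{u\in H^m(\Omega)}\Big\{\lambda\,a(u,u)+\int_\Omega (f-u)^2p\Big\},$$

where $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain and $a$ is a Sobolev penalty. We prove that for every $\Omega$, every $a$ and every $0\le s<d$, a Baire generic positive density $p\in C^s$ satisfies

$$\limsup_{n\to\infty}\frac{\log\|\psi_n\|_\infty}{\log n}\ \ge\ \frac{d-s}{2d}.$$

For $s\le1$ and the standard penalties of order $m\ge1$, this exponent is exact in the interior of $\Omega$. For the thin plate and Matérn penalties with $p=1$ and $1\le s<d$, the same lower bound holds for the boundary values of $\psi_n$ on a generic domain of class $C^s$, and it is exact when $s=1$. The proofs rest on a theorem that turns an approximate eigenfunction into a nearby exact one without using the spacing of the eigenvalues.

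## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $m>0$. A *penalty of order $m$* is a symmetric nonnegative bilinear form $a$ on the real Sobolev space $H^m(\Omega)$ for which $a(u,u)+\int_\Omega u^2$ is equivalent to the square of the usual norm. A *density* is a positive continuous function $p$ on $\bar\Omega$. For $\lambda>0$, the Tikhonov regularizer $f_\lambda$ of $f$ solves

$$\min_{u\in H^m(\Omega)}\Big\{\lambda\,a(u,u)+\int_\Omega (f-u)^2p\Big\}.\tag{1}$$

The standard choices of $a(u,u)$ are:

(i) $\int_\Omega|\nabla^mu|^2$, with $m$ an integer;

(ii) the *thin plate* penalty, the least value of $\int_{\mathbb R^d}|\nabla^mv|^2$ over the extensions $v$ of $u$, with $m>d/2$ an integer;

(iii) the *Matérn* penalty, the least value of $\int_{\mathbb R^d}|(\kappa^2-\Delta)^{m/2}v|^2$ over the extensions $v$ of $u$, with $\kappa>0$ and real $m>d/2$.

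Problem (1) is diagonalized by any orthonormal basis of $L^2(p\,dx)$ satisfying

$$a(\psi_n,v)=\mu_n\int_\Omega\psi_nv\,p\quad\text{for all }v,\qquad 0\le\mu_1\le\mu_2\le\cdots.\tag{2}$$

In case (iii) the $\psi_n$ are the Mercer eigenfunctions of the Matérn kernel of smoothness $m-d/2$. The minimax principle gives the familiar estimate

$$1+\mu_n\asymp n^{2m/d},\tag{3}$$

uniformly under the small changes of $p$ and $\Omega$ made below.

Utreras [15] used this expansion to determine how the end points of an interval limit the convergence of $f_\lambda$ to $f$. His argument depends on the following estimate [15, Lemma 6].

**Theorem 1 (Utreras).** *Let $\Omega=(0,1)$, let $p=1$, and let $a$ be given by* (i). *Then $\|\psi_n^{(j)}\|_\infty\le C\mu_n^{j/2m}$ for $0\le j\le m$ and $\mu_n>0$. In particular,*

$$\sup_n\|\psi_n\|_\infty<\infty.\tag{4}$$

Property (4) has become a common hypothesis in the theory of smoothing splines and kernel methods, in one and in several variables [8, 11, 16, 17]. Uniform $L^q$ bounds are used in the same way [18]. It is therefore natural to ask whether (4) holds for a typical design on a typical domain.

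Unbounded eigenfunctions are known in special situations: for a particular smooth kernel [19], on spheres [9], for integrable Laplacians [14], and for specially constructed coefficients that are less than twice differentiable [2, 13]. The closest earlier work is that of Koch, Smith and Tataru [7]; see also Smith [12]. For second order operators with $C^s$ coefficients on a compact manifold, $0\le s\le1$, they obtain the bound $O(n^{(d-s)/2d})$ for spectral clusters and show by examples that it is sharp. As far as we know, the existing examples all depend on a special kernel, on symmetry, or on trapped rays.

We show that no such structure is needed. Call a property *generic* if it holds on a dense $G_\delta$ set. For every $\Omega$, every penalty and every $0\le s<d$, a generic density of class $C^s$ has

$$\|\psi_n\|_\infty\ge n^{(d-s)/2d-o(1)}\quad\text{for infinitely many }n,\tag{5}$$

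whichever eigenbasis is chosen (Theorem 9). For $s\le1$ and the penalties (i)–(iii) with $m\ge1$, the exponent is exact in the interior (Theorem 10). The boundary alone has the same effect. For (ii) and (iii), with $p=1$ and $1\le s<d$, the boundary values of $\psi_n$ satisfy (5) on a generic domain of class $C^s$ (Theorem 11).

The exponent has a simple origin. A perturbation that is small in $C^s$ and varies on the scale $n^{-1/d}$ can have amplitude of order $n^{-s/d}$. On average, $n^{1-s/d}$ eigenvalues lie within that relative distance of $\mu_n$. We prove that a suitable perturbation merges the corresponding eigenfunctions into a single one, in which their values at a chosen point add up.

Section 2 constructs this combination from the expansion (2). Section 3 contains the main tool, which corrects it to an exact eigenfunction. Section 4 gives the trace estimates needed when the boundary is moved. The growth rates are proved in Section 5.

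## 2. The Eigenfunction Expansion

Throughout, $h>0$ is a small length and $\Lambda=\log(1/h)$. The positive constants $c,C$ may depend on the fixed data, but not on $h$ or $\lambda$. We treat two cases together. Each has a space $H$ and a functional $\ell$ that measures size near a point $x_0$.

*Case A (the density will vary).* The penalty and the density are arbitrary, $H=H^m(\Omega)$, $x_0\in\Omega$, and
$$\ell(u)=h^{-d/2}\int_{|x-x_0|<h}u.$$

*Case B (the domain will vary).* Here $d\ge2$, $\Omega$ is of class $C^1$, $p=1$, and the penalty is (ii) or (iii), so that $m>1$. We regard $a$ as the integral over $\mathbb R^d$, and $H$ is the space of functions on $\mathbb R^d$ for which it is finite. Each $\psi_n$ is identified with its minimal extension, so (2) holds for all $v\in H$. We take $x_0\in\partial\Omega$ and
$$\ell(u)=h^{d/2}u(x_0).$$

Put $\ell_n=\ell(\psi_n)$. Choose $q_0>2$ with $\alpha=d(1-2/q_0)<2m$, taking $q_0=\infty$ in Case B. The Hölder and Gagliardo–Nirenberg inequalities give

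$$|\ell(u)|\le Ch^{\alpha/2}\|u\|_{L^{q_0}(\Omega)}\le Ch^{\alpha/2}\|u\|_{H^m(\Omega)}^{\alpha/2m}\|u\|_{L^2(\Omega)}^{1-\alpha/2m}.$$

Applying this to the span of the $\psi_n$ with $\mu_n\le k^{-2m}$, we get

$$\sum_{\mu_n\le k^{-2m}}\ell_n^2\le C(h/k)^\alpha,\qquad 0<k\le1.\tag{6}$$

The sum $\sum\ell_n^2/(1+h^{2m}\mu_n)$ is the squared norm of $\ell$ with respect to $h^{2m}a(u,u)+\int_\Omega u^2p$. Testing with a bump of width $h$ at $x_0$ shows that it is at least $c$. By (6) it is at most $C$, and for small $h$ the terms with $h^{2m}\mu_n\notin[2/R,R/2]$ contribute at most $C(R^{-\alpha/2m}+R^{\alpha/2m-1})$. We can therefore fix $R$ so that

$$\sum_n\frac{\ell_n^2}{1+h^{2m}\mu_n}\le C,\qquad \sum_{2/R\le h^{2m}\mu_n\le R/2}\ell_n^2\ge c.\tag{7}$$

From now on $\lambda\in J=[R^{-1}h^{2m},Rh^{2m}]$. Define an inner product on $H$, with norm $\|\cdot\|$, and a self-adjoint operator $L$ by

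$$\langle u,v\rangle=\lambda a(u,v)+\int_\Omega uv\,p,\qquad \langle Lu,v\rangle=\lambda a(u,v)-\int_\Omega uv\,p.\tag{8}$$

Then $L\psi_n=e_n\psi_n$ with $e_n=(\lambda\mu_n-1)/(\lambda\mu_n+1)$. In Case B the orthogonal complement of the $\psi_n$ consists of the functions that vanish on $\Omega$; there $L=I$ and $\ell=0$. By interpolation,

$$\|u\|_{H^r(\Omega)}\le Ch^{-r}\|u\|,\qquad0\le r\le m.\tag{9}$$

Let $G=I$ in Case A and $G=I+|L|/h$ in Case B. We write $X$ for the space $H$ with the inner product $\langle u,v\rangle_X=\langle Gu,v\rangle$. In $X$ the second form in (8) is represented by $L_0=G^{-1}L$.

**Lemma 2.** *Let $0<\epsilon\le\eta\le1/4$, and in Case B let $\eta\le h/\Lambda$. There are $\lambda\in J$ and $f\in X$ such that $\|f\|_X=1$, $\|L_0f\|_X\le\epsilon$, $\ell(f)\ge c\sqrt\epsilon$, and*

$$|\ell(u)|\le C(\eta/\epsilon)^{1/2}\,\ell(f)\,\big(\|u\|_X+\eta^{-1}\|L_0u\|_X\big),\qquad u\in X.\tag{10}$$

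*The constants do not depend on $\epsilon$ or $\eta$.*

*Proof.* Write $G\psi_n=g_n\psi_n$ and set

$$w(\lambda)=\sum_{|e_n|\le\epsilon}\ell_n^2,\qquad w^*(\lambda)=\sum_n\frac{\ell_n^2}{1+\lambda\mu_n}\Big(1+\frac{e_n^2}{\eta^2g_n}\Big)^{-1}.$$

We integrate over $J$ against $d\lambda/\lambda$, using $|e_n|=\tanh\frac12|\log\lambda\mu_n|$. By (7), the integral of $w$ is at least $c\epsilon$.

The integral of the last factor in $w^*$ is at most $C\eta$ in Case A. In Case B, separating $|e_n|\le h$ from $|e_n|>h$, it is at most $C\eta+C\eta^2\Lambda/h\le C\eta$. By (7) again, the integral of $w^*$ is at most $C\eta$. Hence some $\lambda\in J$ satisfies

$$w\ge c\big(\epsilon+(\epsilon/\eta)w^*\big).$$

Let $f$ be $\sum_{|e_n|\le\epsilon}\ell_n\psi_n$, normalized in $X$. Then $\|L_0f\|_X\le\epsilon$ and $\ell(f)\asymp\sqrt w$. The Cauchy–Schwarz inequality gives $\ell(u)^2\le w^*(\|u\|_X^2+\eta^{-2}\|L_0u\|_X^2)$, and (10) follows. ∎

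## 3. The Correction of Approximate Eigenfunctions

A function can be made an eigenfunction by adding to the potential the quotient of its residual by the function itself. This idea is due to von Neumann and Wigner [10]. The difficulty is that the quotient is infinite on the nodal set. We deal with this by a random choice followed by truncation and iteration, in the spirit of [3].

In this section $X$ may be any real Hilbert space, and until Corollary 5 we omit the subscript on its norm. Let $Y$ be a finite measure space. Let $\mathcal P$ be a Banach space of real functions on $Y$ with $\|V\|_\infty\le\|V\|_{\mathcal P}$, and let $\mathcal B$ be its closed ball of radius $\eta_*$ about $0$.

Suppose that for each $V\in\mathcal B$ we have a bounded self-adjoint operator $L_V$ on $X$ and an operator $T_V:X\to L^2(Y)$. Suppose also that the following hold with some $\Theta\ge2$, $s\ge0$ and $0<\sigma\le1$.

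**(H1)** $\|T_V\|\le\Theta$ and $\|L_V-L_{V'}\|\le\Theta\|V-V'\|_\infty$.

**(H2)** If $\|L_Vu\|\le\eta_*\|u\|$, then $\|u\|\le\Theta\|T_Vu\|$.

**(H3)** Given $V\in\mathcal B$, $0<\rho\le1$ and $W\in L^\infty(Y)$ with $\|W\|_\infty\le\rho\eta_*$, there is $Z\in\mathcal P$ such that
$$\|Z\|_\infty\le\|W\|_\infty,\qquad\|Z\|_{\mathcal P}\le\Theta\rho^{-s}\|W\|_\infty,$$
and, provided that $V+Z\in\mathcal B$,
$$\|L_{V+Z}-(L_V-T_V^*WT_V)\|\le\Theta\rho^\sigma\|W\|_\infty.$$

We first show that a bounded multiplier removes most of any residual.

**Lemma 3.** *Let $L=L_V$, $T=T_V$, $0<\eta\le\eta_*$ and $0<\beta<1$. For every $f\in X$ there are $f'\in X$ and $W\in L^\infty(Y)$ such that*

$$\|(L-T^*WT)f'\|\le\beta\|Lf\|,\qquad\|W\|_\infty\le8\Theta^{10}\beta^{-3}\eta,\tag{11}$$

$$\max\{\eta\|f'-f\|,\ \|L(f'-f)\|\}\le3\Theta^4\|Lf\|.\tag{12}$$

*Proof.* Let $\Pi$ be the spectral projection of $L$ for $[-\eta,\eta]$. By (H2), $\Pi T^*T\Pi\ge\Theta^{-2}$ on the range of $\Pi$. So there is $g$ in this range with

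$$\Pi T^*Tg=\Pi Lf,\qquad\|g\|\le\Theta^2\|Lf\|.$$

The vector $T^*Tg-Lf$ lies in the kernel of $\Pi$, where $L$ has an inverse of norm at most $1/\eta$. Thus $f_1=f+L^{-1}(T^*Tg-Lf)$ satisfies $Lf_1=T^*Tg$.

Put $\beta'=\beta/(2\Theta^2)$ and $\delta=\beta^2/(4\Theta^8)$. For $t\in[-1,1]$ let

$$f'=f_1+t\beta'\eta^{-1}g,\qquad Y_t=\{y:\ |Tf'(y)|\le\delta\beta'\eta^{-1}|Tg(y)|\}.$$

Then (12) holds for every $t$. A point $y$ with $Tg(y)\ne0$ belongs to $Y_t$ only for $t$ in an interval of length $2\delta$. By Fubini's theorem we can choose $t$ so that

$$\int_{Y_t}(Tg)^2\le\delta\|Tg\|^2.$$

Let $W=Tg/Tf'$ outside $Y_t$ and $W=0$ on $Y_t$. Then $\|W\|_\infty\le\eta/(\delta\beta')=8\Theta^{10}\beta^{-3}\eta$, and

$$(L-T^*WT)f'=T^*(1_{Y_t}Tg)+t\beta'\eta^{-1}Lg.$$

Since $\|Lg\|\le\eta\|g\|$, the right side has norm at most $(\Theta^2\sqrt\delta+\beta')\|g\|\le\beta\|Lf\|$. ∎

We now iterate, smoothing the multiplier on a finer scale at each step.

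**Theorem 4.** *There is $N=N(s,\sigma)\ge2$ with the following property. Assume* (H1)–(H3), *and let $0<\theta\le\Theta^{-N}$ and $0<\epsilon\le\theta^N\eta_*$. If $\|f\|=1$ and $\|L_0f\|\le\epsilon$, then there are $V\in\mathcal B$ and $\psi\in X$ such that*

$$L_V\psi=0,\qquad\|V\|_{\mathcal P}\le\theta^{-N}\epsilon,\qquad\|\psi-f\|+\frac\theta\epsilon\|L_0(\psi-f)\|\le\theta^{3/4}.\tag{13}$$

*Proof.* Put $b=2^{-1-(s+1)/\sigma}$, $\beta=b/4$ and $M=8\Theta^{10}\beta^{-3}$. For $k\ge0$ define

$$\eta_k=b^k\frac\epsilon\theta,\qquad\epsilon_k=2^{-k}\theta\eta_k,\qquad\rho_k=\Big(\frac{2^{-k}b\theta}{8\Theta M}\Big)^{1/\sigma}.$$

The sequences $\eta_k\rho_k^{-s}$ and $\eta_k\rho_k^{-1}$ decrease at least by a factor $2$ at each step. Since $2\le\Theta\le1/\theta$, a sufficiently large $N(s,\sigma)$ ensures

$$\sum_k\Theta M\eta_k\rho_k^{-s}\le\theta^{-N}\epsilon\le\eta_*,\qquad M\eta_k\le\rho_k\eta_*,\qquad12\Theta^4(1+\Theta M)\theta\le\theta^{3/4}.\tag{14}$$

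Starting from $V_0=0$ and $f_0=f$, we construct $V_k\in\mathcal B$ and $f_k$ with $\|L_{V_k}f_k\|\le\epsilon_k$. Lemma 3, applied to $V_k$, $f_k$ and $\eta_k$, gives $f_{k+1}$ and $W_k$ with

$$\|W_k\|_\infty\le M\eta_k,\qquad\|f_{k+1}-f_k\|\le3\Theta^4\theta\,2^{-k}.$$

In particular $\|f_{k+1}\|\le2$. Let $Z_k$ be given by (H3) for $V_k$, $\rho_k$ and $W_k$, and put $V_{k+1}=V_k+Z_k$. By (14), this use of (H3) is permitted and $V_{k+1}\in\mathcal B$. Moreover,

$$\|L_{V_{k+1}}f_{k+1}\|\le\beta\epsilon_k+2\Theta\rho_k^\sigma M\eta_k=\tfrac b2\epsilon_k=\epsilon_{k+1}.$$

The $V_k$ converge in $\mathcal P$ to some $V$ with $\|V\|_{\mathcal P}\le\theta^{-N}\epsilon$, and the $f_k$ converge to some $\psi$. By (H1), $L_V\psi=0$.

Finally, $\|V_k\|_\infty\le2M\epsilon/\theta$. So (12) and (H1) give

$$\|L_0(f_{k+1}-f_k)\|\le3\Theta^4(1+2\Theta M)\,\epsilon\,2^{-k}.$$

Summing over $k$ and using the last inequality in (14), we obtain (13). ∎

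**Corollary 5.** *In the setting of Section 2, suppose that for each $\lambda\in J$ the operator $L_0$ belongs to a family satisfying* (H1)–(H3), *with constants independent of $\lambda$. Suppose that $\eta_*\le1/4$, and in Case B that $\eta_*\le h/\Lambda$. If $0<\theta\le\min\{\Theta^{-N},c\}$ and $0<\epsilon\le\theta^N\eta_*$, then there are $\lambda\in J$, $V$ and $\psi$ with*

$$L_V\psi=0,\qquad\|V\|_{\mathcal P}\le\theta^{-N}\epsilon,\qquad\|\psi\|_X\le2,\qquad\ell(\psi)\ge c\sqrt\epsilon.$$

*Proof.* Take $\lambda$ and $f$ from Lemma 2 with $\eta=\epsilon/\theta$, and apply Theorem 4. By (10) and (13), $|\ell(\psi-f)|\le C\theta^{1/4}\ell(f)\le\ell(f)/2$. ∎

## 4. The Behavior of the Eigenfunctions at the Boundary

In this section we are in Case B, and $\|\cdot\|$ and $L$ are again those of (8). Fix $0<\sigma<\min\{1,m-d/2\}$.

For $x\in\partial\Omega$ let $B_x$ be the ball with center $x$ and radius $h$. A fixed fraction of $B_x$ lies in $\Omega$. Hence the Sobolev embedding and the Bramble–Hilbert lemma give

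$$\sup_{B_x}u^2+h^{2\sigma}[u]_{C^\sigma(B_x)}^2\le Ch^{-d}\Big(h^{2m}|u|_{H^m(B_x)}^2+\int_{B_x\cap\Omega}u^2\Big),$$

where $[\,\cdot\,]_{C^\sigma}$ and $|\cdot|_{H^m}$ are the usual seminorms. Integrating in $x$, we obtain

$$\int_{\partial\Omega}\Big(\sup_{B_x}u^2+h^{2\sigma}[u]_{C^\sigma(B_x)}^2\Big)\le Ch^{-1}\|u\|^2,\qquad u\in H.\tag{15}$$

For approximate eigenfunctions we need to remove the factor $h^{-1}$. We use identities of Rellich type, as Barnett and Hassell [1] did for the Dirichlet Laplacian.

Let $A=\kappa^2-\Delta$, with $\kappa=0$ for the thin plate penalty, and let $E$ be the span of the $\psi_n$ with $|e_n|\le1/2$. If $u=\sum u_n\psi_n\in E$, then

$$\lambda A^mu=1_\Omega(u+r),\qquad r=\sum(\lambda\mu_n-1)u_n\psi_n,\qquad\|r\|_{L^2(\Omega)}\le C\|Lu\|.\tag{16}$$

**Lemma 6.** *For small $h$ and $u\in E$ we have $\|\partial_ju\|\le Ch^{-1}\|u\|$ and*

$$c\|u\|^2-Ch^{-1}\|Lu\|\|u\|\le\int_{\partial\Omega}u^2\le C\|u\|^2+Ch^{-1}\|Lu\|\|u\|.\tag{17}$$

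*Proof.* Let $\nu$ be the outer normal. Put $S_0=x\cdot\nabla$, and let $S_1$ be a smooth compactly supported vector field with $S_1\cdot\nu\ge1$. We claim that

$$\|Su\|\le Ch^{-1}\|u\|\quad\text{for }S=\partial_j,\ S_0,\ S_1,\tag{18}$$

$$\lambda|a(u,S_1u)|\le C\|u\|^2,\qquad2a(u,S_0u)=(2m-d+o(1))\,a(u,u),\tag{19}$$

uniformly on $E$ as $h\to0$. The divergence theorem gives

$$\int_{\partial\Omega}u^2\,S\cdot\nu=2\lambda a(u,Su)+\int_\Omega u^2\operatorname{div}S-2\langle Lu,Su\rangle.$$

Given the claim, $S=S_1$ yields the upper bound in (17). Since $2m>d$, the choice $S=S_0$ yields the lower bound.

To prove the claim, note that $\|Su\|_{L^2(\Omega)}\le Ch^{-1}\|u\|$ by (9). So in (18) only $a(Su,Su)$ has to be estimated.

*The Matérn penalty.* The bound $\|u\|_{H^t(\mathbb R^d)}\le Ch^{-t}\|u\|$ holds for $t=m$ by definition and for $t=2m$ by (16). Hence it holds for $t=m+1$, which proves (18) for $\partial_j$ and $S_1$. For $S_0$ we use

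$$A^mS_0u=(S_0+2m)A^mu-2m\kappa^2A^{m-1}u.\tag{20}$$

As $A^mu$ is supported in $\bar\Omega$, this gives $\|S_0u\|_{H^m}\le C\|u\|_{H^{m+1}}$.

The first part of (19) holds because the pseudodifferential operator $A^mS_1+S_1^*A^m$ has order $2m$. Pairing (20) with $u$ gives

$$2a(u,S_0u)=(2m-d)\,a(u,u)-2m\kappa^2(A^{m-1}u,u)_{L^2}.$$

Take any $u_i\in E$ with $a(u_i,u_i)=1$, along a sequence $h\to0$. These functions involve only eigenfunctions whose indices tend to infinity, so they tend weakly to zero in $H^m$. The $A^mu_i$ then tend weakly to zero in $H^{-m}$. Being supported in $\bar\Omega$, they tend to zero in the norm of $H^{-m-1}$. Thus $(A^{m-1}u_i,u_i)\to0$, which completes (19).

*The thin plate penalty.* The same interpolation gives $\|\nabla^{m+1}u\|_{L^2(\mathbb R^d)}\le Ch^{-m-1}\|u\|$. On a fixed large ball $B$, Poincaré's inequality gives $\lambda\|u\|_{H^m(B)}^2\le C\|u\|^2$. Outside $\Omega$ the components of $\nabla^mu$ are polyharmonic, so interior estimates on dyadic annuli give

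$$\int_{\mathbb R^d\setminus B}|x|^2|\nabla^{m+1}u|^2\le Ca(u,u).$$

These three bounds imply (18). Integration by parts gives $|a(u,S_1u)|\le C\|u\|^2_{H^m(B)}$ and $2a(u,S_0u)=(2m-d)a(u,u)$, which is (19). ∎

Next we pass from $\partial\Omega$ to nearby surfaces. A *displacement* is a measurable map $z:\partial\Omega\to\mathbb R^d$ with $|z|\le h\Lambda^{-2}$. We write $u_z(x)=u(x+z(x))$.

**Lemma 7.** *For small $h$, all $u\in H$ and all displacements $z,z'$ with $|z-z'|\le\rho h$,*

$$\|u_z\|_{L^2(\partial\Omega)}\le C\Lambda^{1/2}\|u\|_X,\qquad\|u_z-u_{z'}\|_{L^2(\partial\Omega)}\le C\Lambda^{3/2}\rho^\sigma\|u\|_X.\tag{21}$$

*If $\operatorname{dist}(x,\partial\Omega)\le\frac12h\Lambda^{-2}$, then*

$$u(x)^2\le C\Lambda^{2d-1}h^{1-d}\|u\|_X^2.\tag{22}$$

*Proof.* Let $k_*$ be the least integer with $2^{k_*}>1+1/(2h)$, so that $k_*\le C\Lambda$. For $0\le k<k_*$ let $P_k$ be the spectral projection of $L$ for the set

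$$\{e:\ |e|\le1/2,\ \ 2^k\le1+|e|/h<2^{k+1}\}.$$

Let $P_{k_*}$ be the projection onto $E^\perp$. Then $\|u\|_X^2\asymp\sum2^k\|P_ku\|^2$. By (17) for $k<k_*$, and by (15) for $k=k_*$,

$$\|P_ku\|_{L^2(\partial\Omega)}\le C2^{k/2}\|P_ku\|.\tag{23}$$

Summing over $k$ proves the first inequality in (21) when $z=0$.

We next show that

$$\|h\,\partial_ju\|_X\le C\Lambda\|u\|_X,\qquad u\in E.\tag{24}$$

Let $u=P_ku$ with $k<k_*$, and put $w=h\,\partial_ju$. Differentiating (16) gives

$$\langle Lw,v\rangle=-h\int_{\partial\Omega}uv\,\nu_j-h\int_\Omega r\,\partial_jv,\qquad v\in H.$$

If $v=P_lv$, then by (9), (16) and (23) the right side is at most $Ch(2^{(k+l)/2}+2^k)\|u\|\|v\|$ in modulus. For $l>k$ we have $|L|\ge c2^lh$ on the range of $P_l$, and therefore

$$\|P_lw\|\le C2^{(k-l)/2}\|u\|.$$

For $l\le k$ the same bound follows from $\|w\|\le C\|u\|$. Hence $\|w\|_X\le C\Lambda^{1/2}2^{k/2}\|u\|$. Summation over $k$ gives (24).

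Let $M$ be the supremum of $\|u_z\|_{L^2(\partial\Omega)}/\|u\|_X$ over all $u\ne0$ and all displacements. It is finite by (15). We may assume $\rho\le1$. To estimate $u_z-u_{z'}$, split $u$ into its components in $E$ and $E^\perp$. For the first, integrate the gradient along the segments from $z'$ to $z$ and use (24). For the second, use (15). The result is

$$\|u_z-u_{z'}\|_{L^2(\partial\Omega)}\le C(M\Lambda\rho+\rho^\sigma)\|u\|_X.$$

With $z'=0$ and $\rho=\Lambda^{-2}$ this gives $M\le C\Lambda^{1/2}+CM/\Lambda$. So $M\le C\Lambda^{1/2}$ for small $h$, and (21) follows.

For (22), use the displacement that sends to $x$ every boundary point within distance $h\Lambda^{-2}$ of $x$, and fixes the others. The points sent to $x$ have surface measure at least $c(h\Lambda^{-2})^{d-1}$. ∎

## 5. Growth Rates for the Eigenfunctions

We write $C^s$ for the Hölder space of order $s$, or for the $s$ times continuously differentiable functions when $s$ is an integer. The space $C^s(\bar\Omega)$ consists of restrictions from $\mathbb R^d$. The densities of class $C^s$ form an open subset of it.

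Domains are parametrized as follows. Let $\Gamma$ be the boundary of a bounded smooth domain. Let $\Phi(y,t)$, for $y\in\Gamma$ and $|t|<2t_0$, be smooth coordinates near $\Gamma$, with $t<0$ inside. After reparametrizing $t$ we may assume that Lebesgue measure is $dy\,dt$. For $\gamma\in C^s(\Gamma)$ with $s\ge1$ and $|\gamma|<t_0$, let $\Omega_\gamma$ be the domain bounded by the graph $t=\gamma(y)$. Every bounded $C^s$ domain can be written in this way.

Let $\pi$ stand for the parameter $p$ or $\gamma$, and use the following notation.

- In Case A, put $b_\pi(u,v)=\int_\Omega uv\,p$ and $Tu=u$. Let $\|u\|_*=\|u\|_{L^q(B)}$, for a given ball $B\subset\Omega$ and a given $2<q\le\infty$.
- In Case B, put $b_\pi(u,v)=\int_{\Omega_\gamma}uv$ and $Tu(y)=u(\Phi(y,\gamma(y)))$. Let $\|u\|_*=\|u\|_{L^\infty(\partial\Omega_\gamma)}$.

In both cases

$$\frac{d}{dt}\Big|_{t=0}b_{\pi+t\chi}(u,v)=\int\chi\,Tu\,Tv.\tag{25}$$

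Also, $\|u\|_*^2$ is the supremum of $\int\chi(Tu)^2$ over a class of smooth functions $\chi\ge0$, which we call admissible. In Case A they have compact support in $B$ and norm one in $L^{(q/2)'}$. In Case B they have integral one over $\Gamma$.

The next lemma is the usual splitting argument. It removes any dependence on the choice of basis.

**Lemma 8.** *Let $r_n>0$. Suppose that for every $k\ge2$ a dense set of parameters has the following property: for some $n\ge k$ with $\mu_{n-1}<\mu_n$, there is a normalized eigenfunction $\psi$ for $\mu_n$ with $\|\psi\|_*>kr_n$. Then for a generic parameter, every orthonormal eigenbasis satisfies $\limsup\|\psi_n\|_*/r_n=\infty$.*

*Proof.* Let $O_k$ be the set of parameters for which there are $n\ge k$ and an admissible $\chi$ such that *every* normalized eigenfunction $u$ for $\mu_n$ satisfies $\int\chi(Tu)^2>(kr_n)^2$. By Baire's theorem it suffices to show that $O_k$ is open and dense.

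If $\pi_i\to\pi$, then $\mu_n(\pi_i)\to\mu_n(\pi)$ by the minimax principle. Normalized eigenfunctions for $\mu_n(\pi_i)$ are bounded in $H$. So a subsequence converges to a normalized eigenfunction for $\mu_n(\pi)$, in $L^2$ in Case A and locally uniformly in Case B. It follows that $O_k$ is open.

Now take $\pi$, $n$ and $\psi$ as in the hypothesis. Choose an admissible $\chi$ with $\int\chi(T\psi)^2>(kr_n)^2$. Write $\mu=\mu_n(\pi)$ and $\mu(t)=\mu_n(\pi+t\chi)$. On the span of $\psi_1,\dots,\psi_{n-1},\psi$, the unperturbed Rayleigh quotient is maximal only at multiples of $\psi$. The minimax principle and (25) therefore give

$$\mu(t)\le\mu-t\mu\int\chi(T\psi)^2+o(t),\qquad t\downarrow0.$$

Suppose that normalized eigenfunctions $u_t$ for $\mu(t)$ converge to $u$ along a sequence $t\downarrow0$. From

$$\mu(t)\,b_{\pi+t\chi}(u_t,u)=a(u_t,u)=\mu\, b_\pi(u_t,u)$$

we get $(\mu-\mu(t))/t\to\mu\int\chi(Tu)^2$. Thus every such limit has $\int\chi(Tu)^2\ge\int\chi(T\psi)^2$. By compactness, $\pi+t\chi\in O_k$ for all small $t>0$. ∎

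We come to the first main result.

**Theorem 9.** *Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $a$ be a penalty of any order $m>0$. Let $s\ge0$ and $2<q\le\infty$, and let $\delta_n>0$ tend to zero. For a generic density $p\in C^s(\bar\Omega)$, every orthonormal eigenbasis and every ball $B\subset\Omega$ satisfy*

$$\limsup_{n\to\infty}\ \frac{\|\psi_n\|_{L^q(B)}}{\delta_n\,n^{\frac12-\frac1q-\frac s{2d}}}=\infty.\tag{26}$$

*In particular,* (4) *fails generically when $s<d$, and the $L^q$ norms are generically unbounded when $s<d(1-2/q)$.*

*Proof.* Countably many balls suffice, so we fix $B$ and let $x_0$ be its center. Fix a density $p\in C^s(\bar\Omega)$. In Case A take $Y=\Omega$, $T_Vu=u$, $\eta_*=1/4$ and $\sigma=\min\{m,1/4\}$. Let $\mathcal P=C^s(\bar\Omega)$, and put

$$\|V\|_{\mathcal P}=\|V\|_\infty+h^s\|V\|_{C^s},\qquad\langle L_Vu,v\rangle=\lambda a(u,v)-\int_\Omega uv\,(p+V).$$

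We check (H1)–(H3) with $\Theta$ independent of $h$. Condition (H1) is clear, and (H2) follows from

$$\|u\|^2=\langle L_Vu,u\rangle+\int_\Omega u^2(2p+V).$$

For (H3), let $Z$ be the convolution of $1_\Omega W$ with a nonnegative mollifier of radius $\rho h$. The two bounds on $Z$ are immediate. Extension by zero is bounded on $H^\sigma(\Omega)$, since $\sigma<1/2$ [5, Section 1.4.4]. Hence, with $F=1_\Omega uv$, estimate (9) gives

$$\Big|\int_\Omega(Z-W)uv\Big|\le\|W\|_\infty\sup_{|y|\le\rho h}\|F(\cdot+y)-F\|_{L^1}\le C\rho^\sigma\|W\|_\infty\|u\|\|v\|.$$

Fix $\theta$ as in Corollary 5. For a small $\varepsilon>0$, apply the corollary with $\epsilon=\varepsilon\theta^Nh^s$. We obtain $V$ with $\|V\|_{C^s}\le\varepsilon$, and an eigenfunction $\psi$ for the density $p+V$ with eigenvalue $1/\lambda$. It satisfies

$$\int_\Omega\psi^2(p+V)=\lambda a(\psi,\psi)\le4,\qquad\|\psi\|_{L^q(B)}\ge ch^{d/q-d/2}\ell(\psi)\ge c\sqrt\varepsilon\,h^{s/2+d/q-d/2}.$$

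By (3), the least index of this eigenvalue is $n\asymp h^{-d}$. After normalization, therefore,

$$\|\psi\|_{L^q(B)}\ge c\sqrt\varepsilon\,n^{\frac12-\frac1q-\frac s{2d}}.$$

Given $k$, we have $n\ge k$ and $c\sqrt\varepsilon>k\delta_n$ when $h$ is small. Since $p$ and $\varepsilon$ were arbitrary, Lemma 8 applies. ∎

For $s\le1$ there is a matching upper bound. For second order operators it goes back to [7, 12].

**Theorem 10.** *Let $a$ be one of the penalties* (i)–(iii), *with $m\ge1$. Let $0\le s\le1$, let $p\in C^s(\bar\Omega)$ be any density, and let $B$ be a ball with $\bar B\subset\Omega$. Then*

$$\|\psi_n\|_{L^\infty(B)}\le Cn^{(d-s)/2d}.\tag{27}$$

*Proof.* We may assume that $h=\mu_n^{-1/2m}$ is small. Put $A=\kappa^2-\Delta$, with $\kappa=0$ for (i) and (ii). Take $\chi,\chi'\in C_c^\infty(\Omega)$ with $\chi=1$ near $\bar B$ and $\chi'=1$ near the support of $\chi$.

Elliptic regularity and interpolation give $\|\chi'\psi_n\|_{H^{2m-1}}\le Ch^{1-2m}$. Hence

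$$\|h^{2m}[A^m,\chi]\psi_n\|_{L^2}\le Ch.$$

In case (iii) we have also used that $\chi A^m(1-\chi')$ is smoothing and that $\|\psi_n\|_{H^m(\mathbb R^d)}\le Ch^{-m}$.

Extend $p$ to $\mathbb R^d$ so that $0<p_0\le p\le p_1$ and $|p(x)-p(y)|\le C|x-y|^s$. Put

$$u(x)=h^{d/2}(\chi\psi_n)(hx),\qquad\tilde p(x)=p(hx),\qquad Q(\xi)=(h^2\kappa^2+|\xi|^2)^m.$$

Then $\|u\|_{L^2}\le C$ and $\|(Q(D)-\tilde p)u\|_{L^2}\le Ch$. We have to prove $|u|\le Ch^{s/2}$ on $h^{-1}B$. If $\varphi$ or $1-\varphi$ belongs to $C_c^\infty$, Schur's test gives $\|[\varphi(D),\tilde p]\|\le Ch^s$. So $v=\varphi(D)u$ satisfies

$$\|(Q(D)-\tilde p)v\|_{L^2}\le Ch^s.\tag{28}$$

Use a finite partition of unity by such functions $\varphi$, independent of $h$. One is supported where $Q\le p_0/2$ and one where $Q\ge2p_1$. Each of the others is supported in a closed ball that misses the origin. For the first two pieces, (28) gives $\|v\|_{H^{2m}}\le Ch^s$ at once.

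For one of the other pieces, rotate the coordinates so that $\partial_1Q\ge c$ near its ball. Replace $Q$ by a real $C_c^\infty$ function that agrees with it there. Choose a real Schwartz function $g$ on $\mathbb R$ with compactly supported Fourier transform and with $g\ge1$ on $[-1,1]$. For small $\delta>0$ and $t\in\mathbb R$ put

$$g_t(x_1)=g(\delta(x_1-t)),\qquad\phi(x_1)=\delta\int_{-\infty}^{x_1}g_t^2,\qquad M=\sup_t\int_{|x_1-t|\le1/\delta}|v|^2.$$

The function $\phi$ is real and uniformly bounded, and it commutes with $\tilde p$. So (28) gives $|([Q(D),\phi]v,v)|\le Ch^s$.

By Taylor's formula, the kernel of $i[Q(D),\phi]-\delta\,g_t\,(\partial_1Q)(D)\,g_t$ is bounded by

$$C\delta^2(1+|x-y|)^{-d-1}(1+\delta|x_1-t|)^{-2}(1+\delta|y_1-t|)^{-2}.$$

The quadratic form of this operator at $v$ is thus at most $C\delta^2M$. For small $\delta$, the Fourier transform of $g_tv$ is supported where $\partial_1Q\ge c$. Taking the supremum over $t$, we get

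$$c\delta M\le Ch^s+C\delta^2M.$$

A fixed small $\delta$ now gives $M\le Ch^s$. Since $v$ is reproduced by convolution with a Schwartz function, $\|v\|_\infty\le Ch^{s/2}$.

If $m>d/2$, the Sobolev embedding bounds the first two pieces, and we are done. Otherwise the penalty is (i). We have shown that $u$ has $L^2$ norm $O(h^{s/2})$ on every unit ball. On the unit balls centered in $h^{-1}B$ it solves $(-\Delta)^mu=\tilde pu$, and repeated use of the interior $L^q$ estimates gives the same bound at their centers. ∎

Our second main result concerns the effect of the boundary when the design is uniform.

**Theorem 11.** *Let $d\ge2$, let $p=1$, and let $a$ be the thin plate or the Matérn penalty. For $1\le s<d$ there is $K=K(d,m,s)$ such that, for generic $\gamma\in C^s(\Gamma)$ with $|\gamma|<t_0$, every orthonormal eigenbasis on $\Omega_\gamma$ satisfies*

$$\limsup_{n\to\infty}\ \frac{(\log n)^K\,\|\psi_n\|_{L^\infty(\partial\Omega_\gamma)}}{n^{(d-s)/2d}}=\infty.\tag{29}$$

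*For $s=1$ the power of $n$ is exact: on every bounded $C^1$ domain,*

$$\|\psi_n\|_{L^\infty(\partial\Omega)}\le Cn^{(d-1)/2d}(\log n)^d,\qquad n\ge2.\tag{30}$$

*Proof.* For large $n$ take $\lambda=h^{2m}=1/\mu_n$. Then $\|\psi_n\|_X^2=2$, and (30) follows from (22) and (3).

To prove (29), fix $\gamma$ and $y_0\in\Gamma$. We work in Case B with $\Omega=\Omega_\gamma$ and $x_0=\Phi(y_0,\gamma(y_0))$. Let $\sigma$ be as in Section 4, and take $Y=\Gamma$ and $\eta_*=h\Lambda^{-3/\sigma}$. Let $\mathcal P$ consist of the $V\in C^s(\Gamma)$ with $V(y_0)=0$, and put

$$\|V\|_{\mathcal P}=\|V\|_\infty+\eta_*^s\|V\|_{C^s},\qquad T_Vu(y)=u\big(\Phi(y,\gamma(y)+V(y))\big),$$

$$\langle L_Vu,v\rangle_X=\lambda a(u,v)-\int_{\Omega_{\gamma+V}}uv.$$

Since $s\ge1$, the functions in $\mathcal B$ are uniformly Lipschitz. Also $\eta_*\le h\Lambda^{-3}$, so Lemma 7 applies to all displacements of size $O(\eta_*)$. By (25),

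$$\langle(L_{V+Z}-L_V)u,v\rangle_X=-\int_0^1\!\!\int_\Gamma Z\;T_{V+tZ}u\;T_{V+tZ}v\;dy\,dt.\tag{31}$$

We verify (H1)–(H3) with $\Theta=\Lambda^{2d}$, for small $h$. Condition (H1) follows from (21) and (31).

For (H2), let $\|u\|_X=1$ and $\|L_Vu\|_X\le\eta_*$. By (21) and (31),

$$\|L_0u\|_X\le C\Lambda\eta_*\le Ch\Lambda^{-2}.$$

Let $u_1$ be the spectral component of $u$ on which $|L|\le c_1h$, where $c_1$ is a small constant. On the complementary subspace $|L_0|\ge ch$, so $\|u-u_1\|_X\le C\Lambda^{-2}$. The lower bound in (17) gives $\|T_0u_1\|_{L^2}\ge c$. By (21), both $T_0(u-u_1)$ and $(T_V-T_0)u$ have norm $O(\Lambda^{-3/2})$. Hence $\|T_Vu\|_{L^2}\ge c$.

For (H3), take a smooth partition of unity $\chi_i\ge0$ on $\Gamma$ with bounded overlap, supports of diameter at most $\rho\eta_*$, and derivatives of order $j$ bounded by $C_j(\rho\eta_*)^{-j}$. Put

$$Z'=\sum_i\chi_i\,\frac{\int W\chi_i}{\int\chi_i}.$$

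Let $Z$ be the same sum without the terms whose support contains $y_0$. Then $Z\in\mathcal P$, and it obeys the two bounds required in (H3). Let $\|u\|_X=\|v\|_X=1$ and $F=T_Vu\,T_Vv$. There are three errors to estimate.

1. Since $\|Z\|_\infty\le\rho\eta_*$, estimate (21) shows that (31) differs from $-\int ZF$ by at most $C\Lambda^2\rho^\sigma\|W\|_\infty$.

2. The function $Z-Z'$ is supported within $\rho\eta_*$ of $y_0$. So (22) gives $|\int(Z-Z')F|\le C\Lambda^{2d-1}\rho^{d-1}\|W\|_\infty$.

3. The map $W\mapsto Z'$ has a symmetric nonnegative kernel and preserves constants. Hence
$$\Big|\int(Z'-W)F\Big|\le\|W\|_\infty\int_\Gamma\sup_{|y'-y|\le\rho\eta_*}|F(y')-F(y)|\,dy\le C\Lambda^2\rho^\sigma\|W\|_\infty.$$
In the last step we choose $y'$ measurably and apply (21), using that $\gamma+V$ is uniformly Lipschitz.

Together these prove (H3).

Apply Corollary 5 with $\theta=\Theta^{-N}$ and $\epsilon=\theta^{N+1}\eta_*^s$. We obtain $V$ with $\|V\|_{C^s}\le\theta$, which tends to zero with $h$, and an eigenfunction $\psi$ on $\Omega_{\gamma+V}$ with eigenvalue $1/\lambda$. Because $V(y_0)=0$, the point $x_0$ lies on the new boundary. Moreover,

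$$\int_{\Omega_{\gamma+V}}\psi^2=\lambda a(\psi,\psi)\le4,\qquad\psi(x_0)\ge c\sqrt\epsilon\,h^{-d/2}=c\,h^{(s-d)/2}\Lambda^{-K'},$$

where $K'$ depends only on $d$, $m$ and $s$. The least index of the eigenvalue is $n\asymp h^{-d}$. Lemma 8 now gives (29) with $K=K'+1$. ∎

In spline smoothing, $p$ is the limiting density of the data sites, and (1) is the continuous model for the smoothing spline. Theorem 9 shows that no assumption of smoothness $s<d$ on the design implies (4). This is so even on a cube, and even for designs arbitrarily close to the uniform one in $C^s$. Theorem 11 shows the same for assumptions of smoothness $1\le s<d$ on the boundary, in the thin plate and Matérn cases.

For example, consider the standard penalties with $m\ge1$ and continuously differentiable densities. By Theorems 9 and 10, the generic interior growth exponent is exactly $(d-1)/2d$. It vanishes only when $d=1$, the dimension of Theorem 1. What remains true in all dimensions, for $m>d/2$, is the averaged bound $\sum_{j\le n}\psi_j(x)^2\le Cn$, which is proved in the same way as (6).

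The lower bounds above are generic statements. They do not decide (4) for a prescribed pair $(\Omega,p)$, such as the cube with exactly uniform density. For $d\ge2$ we also leave open whether (4) fails generically when $s\ge d$, and what the exact generic exponent is when $1<s<d$.
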